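# Double Sweep Schwarz Methods with Dominating Transmission Conditions: Diffusion with Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many sweeping solvers can be written as Double Sweep Optimized Schwarz Methods (DOSMs) [8]: the domain is cut into strips, which are solved from left to right and back. With transparent transmission conditions, Schwarz methods on strips terminate after finitely many steps [17]. These conditions depend on the whole medium outside the strip, so in practice they are approximated [6], and one has to understand how the resulting reflections accumulate over many strips. An early convergence criterion is due to Nataf and Nier [16].

The closest work to ours is by Gander and Zhang [9]. For $\eta-\Delta$ on $N$ equal strips, with outer conditions equal to the transmission conditions, they located all eigenvalues of the iteration matrix, and then determined numerically how the convergence factor scales with $N$. Their survey [10] carries the Fourier approach to other outer conditions and to layered media, and finds that the double sweep with perfectly matched layers (PMLs) is scalable for constant coefficient diffusion. Fourier results for parallel methods are in [1, 4], and Helmholtz problems with accurate PMLs are treated in [5, 14]. For general media, energy estimates [15] give convergence of parallel nonoverlapping methods, and suitable nonlocal transmission operators make it geometric [2, 3], at a rate depending on the decomposition. We know of no bound for DOSM in non-separable media that stays uniform when a fixed domain is cut into ever thinner strips.

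We prove such a bound for the model problem

$$cu-\nabla\cdot(\alpha\nabla u)=f\quad\text{in }\Omega:=(0,X)\times\omega,\qquad u=0\quad\text{on }(0,X)\times\partial\omega, \tag{1}$$

with outer conditions at $x=0,X$ specified in Section 2. Here $\omega$ is a bounded Lipschitz domain of any dimension. The symmetric matrix $\alpha(x,y)$ and the function $c(x,y)$ are only measurable, with $I\le\alpha\le\chi I$ and $\eta\le c\le\chi\eta$ for constants $\chi\ge1$, $\eta\ge0$. Thus, for every interval $J$,

$$E^0_J\le E_J\le\chi E^0_J,\qquad E_J(v):=\int_{J\times\omega}\alpha\nabla v\cdot\nabla v+cv^2,\quad E^0_J(v):=\int_{J\times\omega}|\nabla v|^2+\eta v^2. \tag{2}$$

All problems are understood weakly, with trial and test functions satisfying $v(x,\cdot)\in Y$. The space $Y$ is either $H_0^1(\omega)$ or a finite dimensional subspace of it. Let $\phi_k$ be the $L^2$-orthonormal eigenfunctions of $\eta-\Delta_y$ in $Y$, with eigenvalues $s_k^2$, $0<s_1\le s_2\le\dots$. The transmission operator is $\alpha\nabla u\cdot n+Pu$, where $P\phi_k=p_k\phi_k$ and $p_k/s_k$ lies between two positive constants. We call $P$ *dominating* if, for some $\kappa>1$,

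$$\chi s_k\le p_k\le\kappa s_k\quad\text{for all }k. \tag{3}$$

An example is a PML with a Dirichlet end, filled with the constant medium $\chi E^0$. It uses nothing about the true medium except the bounds (2).

Our main result, Theorem 1, assumes (3). Without overlap, and with outer conditions as in [9], it says that the spectrum of the iteration operator lies in

$$\Big[0,\ \Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^2\Big]$$

for every such medium and any number of strips of any widths. The constant is optimal. The theorem also gives explicit bounds for overlapping strips and for Dirichlet, Neumann or Robin outer conditions. These depend on the decomposition only through the relative overlap.

For dominating $P$, no overlap and finite dimensional $Y$, Theorem 2 extends the eigenvalue localization of [9] to all these media: each eigenvalue is monotone in the coefficients. Section 5 treats conditions that are not dominating. In Section 6 we prove the Robin and second order scalings observed in [9] for constant coefficients, except for one exponent, which we correct.

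## 2 Iteration Operator of the Double Sweep

Let $0=x_0<\dots<x_N=X$, $N\ge2$. We call $J_j:=(x_{j-1},x_j)$ the cores and denote their widths by $H_j$. The subdomains are $\Omega_j:=(x_{j-1},x_j+L_j)\times\omega$, where $L_j\ge0$, $L_N=0$, and $x_j+L_j$ is strictly increasing in $j$. The overlaps are $O_j:=(x_j,x_j+L_j)$, and we set

$$\gamma:=\min_j\frac{H_j}{H_j+L_j}.$$

So $\gamma=1$ without overlap, and $\gamma\ge\frac12$ if all $L_j\le H_j$. One iteration solves on $\Omega_1,\dots,\Omega_{N-1}$ and then on $\Omega_N,\dots,\Omega_2$, each time with the latest data from $\Omega_{j\pm1}$.

The trace space $\mathcal H$ consists of the series $u=\sum u_k\phi_k$ with finite norm for the inner product $\langle u,v\rangle:=\sum p_ku_kv_k$. We write $Z[u]:=\langle Zu,u\rangle$, and order self-adjoint operators by these forms. Recall that inversion reverses the order of positive definite operators. We set $\nu_k:=s_k/p_k$, and functions of $s$ and $\nu$ denote the corresponding diagonal operators.

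The scaled flux is $\sigma(u):=P^{-1}(\alpha\nabla u\cdot e_x)$. In these terms, the transmission operators are $u-\sigma(u)$ at left ends and $u+\sigma(u)$ at right ends. The outer conditions are

$$Z_0u-\sigma(u)=0\ \text{ at }x=0,\qquad Z_Nu+\sigma(u)=0\ \text{ at }x=X.$$

Each of $Z_0,Z_N$ is a bounded nonnegative self-adjoint operator on $\mathcal H$, or $\infty$, which stands for the Dirichlet condition. The case analyzed in [9, Lemma 1] is $Z_0=Z_N=I$.

For an interval $J$ of positive length, let $\Lambda_J[u,v]$ be the minimum of $E_J$ over functions with left trace $u$ and right trace $v$. The operator $\Lambda_J$ on $\mathcal H^2$ maps the traces of a homogeneous solution to its outward scaled fluxes. By (2),

$$\Lambda_J^0\le\Lambda_J\le\chi\Lambda^0_J,\qquad \Lambda^0_J=\frac{\nu}{\sinh (s|J|)}\begin{pmatrix}\cosh (s|J|)&-1\\-1&\cosh (s|J|)\end{pmatrix}, \tag{4}$$

so $\Lambda_J$ is bounded and coercive. A boundary condition $Z$ is transported across $J$ by the Schur complements

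$$\overrightarrow\Phi_J(Z)[v]:=\min_u\big(Z[u]+\Lambda_J[u,v]\big),\qquad \overleftarrow\Phi_J(Z)[u]:=\min_v\big(Z[v]+\Lambda_J[u,v]\big).$$

For $Z=\infty$ the eliminated trace is zero, and for empty $J$ both maps are the identity. These maps are increasing in $Z$ and compose over adjacent intervals. We write $\Phi_J$ for either one. For a number $\zeta\in[0,\infty]$ and $t=\tanh(s|J|)$, (4) gives

$$\varphi(\zeta;\nu,t)\le\Phi_J(\zeta)\le\varphi(\zeta;\chi\nu,t),\qquad\varphi(\zeta;\nu,t):=\nu\,\frac{\zeta+\nu t}{\nu+\zeta t}, \tag{5}$$

and $\varphi(\zeta;\nu,t)$ lies between $\zeta$ and $\nu$.

We now consider the error equations and condense the overlaps, as in patch substructuring [7]. For $1\le j\le N-1$ let

$$Q_j:=\overleftarrow\Phi_{O_j}(I),\qquad K_j:=(I+Q_j)^{-1}.$$

If a homogeneous solution in $O_j\times\omega$ has $u+\sigma(u)=0$ at the right end, then $Q_ju+\sigma(u)=0$ at $x_j$. Hence the datum imposed at the right end of $\Omega_j$ determines $r_j:=(Q_ju+\sigma(u))(x_j)$, and acts on the core $J_j$ only through $r_j$.

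The forward sweep thus depends only on $r=(r_j)$, and the backward sweep only on the result of the forward sweep. The iteration operators for the original data and for $r$ are therefore products of the same two bounded maps in opposite orders. They have the same nonzero spectrum, and we work with $r$.

Let $\ell_j:=(u-\sigma(u))(x_j)$ be the datum passed to $\Omega_{j+1}$. For $2\le j\le N-1$, the traces of the solution on the core $J_j$ are $G_j(\ell_{j-1},r_j)$, where

$$G_j:=\big(\Lambda_{J_j}+\operatorname{diag}(I,Q_j)\big)^{-1}=:\begin{pmatrix}K_{j-1}+d_j&a_j^*\\a_j&K_j+b_j\end{pmatrix}. \tag{6}$$

Taking Schur complements gives

$$b_j=(F_j+Q_j)^{-1}-K_j,\qquad d_j=(I+\hat Q_{j-1})^{-1}-K_{j-1}, \tag{7}$$

with $F_j:=\overrightarrow\Phi_{J_j}(I)$ and $\hat Q_{j-1}:=\overleftarrow\Phi_{(x_{j-1},x_j+L_j)}(I)$. For the two end cores we define $b_1$ and $d_N$ by (7), with $F_1:=\overrightarrow\Phi_{J_1}(Z_0)$ and $\hat Q_{N-1}:=\overleftarrow\Phi_{J_N}(Z_N)$.

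The two Robin traces of one function at $x_j$ add up to $K_j^{-1}u(x_j)$. The forward and backward sweeps therefore read

$$K_j\ell_j=a_j\ell_{j-1}+b_jr_j,\qquad K_{j-1}r'_{j-1}=d_j\ell_{j-1}+a_j^*r_j',$$

where the terms with $a_1$ and $a_N$ are absent. Let $K:=\operatorname{diag}(K_j)$, $B:=\operatorname{diag}(b_1,\dots,b_{N-1})$ and $D:=\operatorname{diag}(d_2,\dots,d_N)$. Let $A$ have the subdiagonal $(a_2,\dots,a_{N-1})$ and zeros elsewhere, and set $M:=K-A$. Then $M\ell=Br$ and $M^*r'=D\ell$, that is,

$$r'=Tr,\qquad T:=M^{-*}DM^{-1}B. \tag{8}$$

This is the operator version of the iteration matrix in [9]. We denote its spectral radius by $\rho$.

## 3 Spectral Radius of the Iteration Operator T

The blocks of $T$ vary with $j$ and do not commute, so no scalar characteristic equation is available. We use instead one inequality per strip, with interface weights that play the role of the storage function of a dissipative system [19].

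**Lemma 1** *Let $U_1,\dots,U_{N-1}$ be bounded, self-adjoint and coercive, and let $W_j:=K_jU_j^{-1}K_j$. Suppose that bounded operators $\bar b_j,\bar d_j\ge0$ and numbers $q_b,q_d\ge0$ satisfy $\pm b_j\le q_b\bar b_j$, $\pm d_j\le q_d\bar d_j$ and*

$$\bar b_1\le W_1,\qquad\bar d_N\le U_{N-1},\qquad\begin{pmatrix}\bar d_j&a_j^*\\a_j&\bar b_j\end{pmatrix}\le\begin{pmatrix}U_{j-1}&0\\0&W_j\end{pmatrix},\quad 2\le j\le N-1. \tag{9}$$

*Then $\bar B[Tr]\le(q_bq_d)^2\bar B[r]$ for all $r$, where $\bar B:=\operatorname{diag}(\bar b_j)$, and $\rho\le q_bq_d$.*

*Proof* Define the block diagonal operators $\bar D,U,W$ in the same way. Adding the inequalities (9) gives, for all $v,w\in\mathcal H^{N-1}$,

$$\bar D[v]+\bar B[w]+2\langle Av,w\rangle\le U[v]+W[w].$$

For $w=Vv$ with $V:=K^{-1}U$, the right side equals $2\langle Kv,Vv\rangle$. Hence

$$\bar D[v]+\bar B[Vv]\le2\langle Mv,Vv\rangle\quad\text{for all }v. \tag{10}$$

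By polarization, $\pm B\le q_b\bar B$ implies $2\langle Bv,w\rangle\le q_b^2\bar B[v]+\bar B[w]$, and likewise for $D$.

In the forward sweep we have $M\ell=Br$. For $v=\ell$, the right side of (10) is at most $q_b^2\bar B[r]+\bar B[V\ell]$, so $\bar D[\ell]\le q_b^2\bar B[r]$. In the backward sweep we have $M^*r'=D\ell$. For $v=V^{-1}r'$, the right side of (10) is $2\langle v,D\ell\rangle\le\bar D[v]+q_d^2\bar D[\ell]$, so $\bar B[r']\le q_d^2\bar D[\ell]$. This proves the first claim.

The polarization inequality also gives $\|Br\|^2\le q_b^2\|\bar B\|\,\bar B[r]$. By (8), $\|T^{m+1}\|\le C(q_bq_d)^m$ with $C$ independent of $m$, and the second claim follows. □

For the rest of this section we assume (3), that is, $\kappa^{-1}\le\nu\le\chi\nu\le1$. Its purpose is to give the reflections $b_j,d_j$ a sign, much like the stiff comparison medium of Hashin and Shtrikman [12]. From (5) we obtain

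$$\kappa^{-1}\le Z\le I\quad\Longrightarrow\quad\kappa^{-1}\le\Phi_J(Z)\le I. \tag{11}$$

In particular $\kappa^{-1}\le Q_j\le I$ and $K_j\ge\frac12$. Taking $\zeta=0$ and $\zeta=\infty$ in (5), we also find, for every $Z$ and $|J|>0$,

$$\kappa^{-1}\tanh(s_1|J|)\le\Phi_J(Z)\le\coth(s_1|J|). \tag{12}$$

The next lemma will reduce the block inequality in (9) to a scalar one.

**Lemma 2** *Assume (3). Let $2\le j\le N-1$, $t:=\tanh(sH_j)$ and $\beta_j:=t/(\nu(1+\nu t))$. Then $b_j\ge0$, and for every number $\lambda\in[0,\kappa^{-2}]$,*

$$0\le d_j\le\frac{1-\nu^2}{4\gamma}\beta_j,\qquad G_j\le\operatorname{diag}\Big(\frac1{1-\lambda}-\frac{\nu^2-\lambda^2}{(1-\lambda)^2}\beta_j,\ (Q_j+\lambda)^{-1}\Big).$$

*Proof* By (11), $F_j\le I$, so $b_j\ge0$. Also $\hat Q_{j-1}=\overleftarrow\Phi_{O_{j-1}}(Z)$ for some $Z\le I$, so $\hat Q_{j-1}\le Q_{j-1}$ and $d_j\ge0$.

Let $\hat t:=\tanh(s(H_j+L_j))$. Then $t\le\hat t\le t/\gamma$ by concavity. From (5), (7) and $K_{j-1}\ge\frac12$,

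$$d_j\le\frac1{1+\varphi(1;\nu,\hat t)}-\frac12=\frac{(1-\nu^2)\hat t}{2\big(2\nu+(1+\nu^2)\hat t\big)}\le\frac{(1-\nu^2)\,t/\gamma}{4\nu(1+\nu t)}.$$

Next, since $\nu-\lambda t>0$, we can minimize $\Lambda^0_{J_j}[u,v]-\lambda\|v\|^2$ over $v$. The minimum is $\varphi_-[u]$ with $\varphi_-:=\varphi(-\lambda;\nu,t)$. Therefore

$$G_j^{-1}\ge\operatorname{diag}(1+\varphi_-,\ Q_j+\lambda).$$

We have $1+\varphi_-=\mathcal N/(\nu-\lambda t)$, where $\mathcal N:=\nu(1-\lambda)+t(\nu^2-\lambda)$. Since $\lambda\le\nu^2\le1$,

$$(1-\lambda)\nu\le\mathcal N\le(1-\lambda)\nu(1+\nu t).$$

So the lower bound for $G_j^{-1}$ is coercive and can be inverted. The claim follows from

$$\frac1{1-\lambda}-\frac1{1+\varphi_-}=\frac{t(\nu^2-\lambda^2)}{(1-\lambda)\mathcal N}\ge\frac{\nu^2-\lambda^2}{(1-\lambda)^2}\beta_j.\qquad\square$$

**Theorem 1** *Assume (2) and (3), and take any decomposition as in Section 2.*

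*(i) If $\kappa^{-1}\le Z_0,Z_N\le I$, then $B\ge0$ and the spectrum of $T$ lies in $[0,q]$, where*

$$q:=\frac{(\kappa^2-1)^2}{(\kappa^2-1)^2+4\gamma\kappa^2}. \tag{13}$$

*Moreover $B[Tr]\le q^2B[r]$ for all $r$.*

*(ii) For arbitrary $Z_0,Z_N$, including Dirichlet, Neumann and nonnegative Robin conditions,*

$$\rho\le\Big(1+\frac{\gamma\tanh(s_1X)}{4\kappa^2}\Big)^{-1}. \tag{14}$$

*Proof* In both cases we choose numbers $\lambda_j\in[0,\kappa^{-2}]$ and $\delta>0$, and apply Lemma 1 with $q_b=1$, $q_d=(1+\delta)^{-1}$ and

$$U_j:=\frac1{1-\lambda_j}-K_j=\frac{(Q_j+\lambda_j)K_j}{1-\lambda_j}.$$

This gives

$$W_j=(1-\lambda_j)K_j(Q_j+\lambda_j)^{-1}=(Q_j+\lambda_j)^{-1}-K_j.$$

For $2\le j\le N-1$ we take $\bar b_j:=b_j$ and $\bar d_j:=(1+\delta)d_j$. By (6), the block inequality in (9) becomes

$$G_j+\operatorname{diag}(\delta d_j,0)\le\operatorname{diag}\big((1-\lambda_{j-1})^{-1},(Q_j+\lambda_j)^{-1}\big).$$

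By Lemma 2, it holds as soon as, in every mode,

$$\Big(\frac1{1-\lambda_j}-\frac1{1-\lambda_{j-1}}\Big)+\delta\,\frac{1-\nu^2}{4\gamma}\beta_j\le\frac{\nu^2-\lambda_j^2}{(1-\lambda_j)^2}\beta_j. \tag{15}$$

It remains to check (15) and to treat the two end cores. We write $\hat K:=(I+\hat Q_{N-1})^{-1}$, so that $d_N=\hat K-K_{N-1}$.

(i) Take $\lambda_j=\lambda:=\kappa^{-2}$ and $\delta:=4\gamma\lambda/(1-\lambda)^2$, so that $q_d=q$. Since $\nu^2\ge\lambda$, the quantity $\lambda\beta_j/(1-\lambda)$ is at least the left side of (15) and at most the right side.

By (11), $\lambda\le F_1\le I$. Hence $0\le b_1\le W_1$, and we take $\bar b_1:=b_1$. Similarly $\kappa^{-1}\le\hat Q_{N-1}\le Q_{N-1}$, so $\hat K\le\frac\kappa{\kappa+1}$ and $0\le d_N\le\frac{\kappa-1}{2(\kappa+1)}$. Thus

$$\delta d_N\le\frac{2\kappa^2}{(\kappa^2-1)(\kappa+1)^2}\le\frac\kappa{\kappa^2-1}\le\frac1{1-\lambda}-\hat K,$$

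which says that $\bar d_N:=(1+\delta)d_N\le U_{N-1}$. Lemma 1 now applies with $\bar B=B$. Since $B,D\ge0$, the nonzero spectrum of $T$ is that of the nonnegative self-adjoint operator

$$\hat T:=B^{1/2}M^{-*}DM^{-1}B^{1/2},$$

and (i) is proved.

(ii) We now let the weights grow across the domain. Set

$$\varepsilon:=\frac{\tanh(s_1X)}{4\kappa^2},\qquad\frac1{1-\lambda_j}:=1+\frac{\varepsilon x_j}X,\qquad\delta:=\gamma\varepsilon.$$

Then $0<\lambda_j\le\varepsilon x_j/X\le\kappa^{-2}$. By concavity of $\tanh$, the numbers $z_j:=\kappa^{-1}\tanh(s_1H_j)\le1$ satisfy

$$z_j\ge\frac{z_j}{1+z_j}\ge\frac{2\varepsilon H_j}X. \tag{16}$$

Since $\lambda_j\le\nu^2\le1$, the right side of (15) is at least $\nu^2\beta_j=\nu t/(1+\nu t)$, and by (16) this is at least $2\varepsilon H_j/X$. The first term on the left equals $\varepsilon H_j/X$, and the second is at most $\varepsilon\beta_j/4$. Each is at most $\nu^2\beta_j/2$, so (15) holds.

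For the first core, (12) and (16) give $\lambda_1\le F_1\le1/\lambda_1$. Hence $b_1\le W_1$ and

$$-b_1\le K_1-(Q_1+1/\lambda_1)^{-1}=(1-\lambda_1)K_1(I+\lambda_1Q_1)^{-1}\le W_1,$$

where we used $I+\lambda_1Q_1\ge Q_1+\lambda_1$. We take $\bar b_1:=W_1$.

For the last core we take $\bar d_N:=U_{N-1}$, and must show $\pm(1+\delta)d_N\le U_{N-1}$. As $\|d_N\|\le1$ and $\delta\le\varepsilon$, it suffices to prove $U_{N-1}\mp d_N\ge\varepsilon$, that is,

$$I-\hat K\ge\frac{\varepsilon H_N}X,\qquad I+\hat K-2K_{N-1}\ge\frac{\varepsilon H_N}X. \tag{17}$$

The first inequality follows from $\hat Q_{N-1}\ge z_N$ and (16).

For the second, let $O:=O_{N-1}$, $\mathcal K(z):=(I+\overleftarrow\Phi_O(z))^{-1}$ for numbers $z>0$, and $\zeta:=\tanh(s_1(H_N-L_{N-1}))\in(0,1)$. Then $K_{N-1}=\mathcal K(1)$. Applying (12) to the part of $J_N$ beyond $O$ gives $\hat K\ge\mathcal K(1/\zeta)$. We claim that

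$$2\mathcal K(1)\le\mathcal K(\zeta)+\mathcal K(1/\zeta).$$

If $O$ is empty, this is an equality. Otherwise let $\Gamma:=(\Lambda_O+\operatorname{diag}(I,0))^{-1}$. The Woodbury formula and (11) give

$$\mathcal K(z)=\Gamma_{11}-\Gamma_{12}(z^{-1}+\Gamma_{22})^{-1}\Gamma_{12}^*,\qquad\Gamma_{22}=\overrightarrow\Phi_O(I)^{-1}\ge I.$$

The claim thus reduces to $(g+\zeta)^{-1}+(g+1/\zeta)^{-1}\le2(g+1)^{-1}$ for $g\ge1$, which is equivalent to $(g-1)(\zeta+1/\zeta-2)\ge0$.

Consequently $I+\hat K-2K_{N-1}\ge I-\mathcal K(\zeta)$. With $t=\tanh(sL_{N-1})$, (5) and the addition formula for $\tanh$ yield

$$\overleftarrow\Phi_O(\zeta)\ge\varphi(\nu\zeta;\nu,t)=\nu\,\frac{\zeta+t}{1+\zeta t}\ge z_N.$$

Now (16) completes the proof of (17), and Lemma 1 gives (14). □

*Remark 1* In case (i), conjugate gradients can be applied to the symmetrized interface operator $I-\hat T$. Without overlap its condition number is at most $(\kappa^2+1)^2/(4\kappa^2)$, which gives the convergence factor $((\kappa-1)/(\kappa+1))^2$. This equals the factor of the alternating method with $p=\kappa s$ on two homogeneous half-spaces.

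## 4 Location of the Eigenvalues of T

We first recall the result of Gander and Zhang. Let $\alpha=I$, $c=\eta$ and $Z_0=Z_N=I$, and let all subdomains have width $H+L$ and overlap $L$. In a mode with any $p_k>0$, set

$$h:=e^{-sH},\quad R:=\frac{1-\nu}{1+\nu}e^{-sL},\quad a:=\frac{(1-R^2)h}{1-R^2h^2},\quad b:=\frac{R(1-h^2)}{1-R^2h^2}.$$

By [9, (7), (9) and Lemma 1], the eigenvalues of $T$ in this mode are

$$\frac{b^2}{1+a^2-2a\cos\theta_i}\quad\text{for some }\theta_i\in\Big[\frac{(i-\frac12)\pi}N,\frac{i\pi}N\Big),\quad i=1,\dots,N-1. \tag{18}$$

Let $\rho_k$ be the largest one. From $(1-a)^2-b^2=(1-h)^2(1-R^2)/(1-R^2h^2)$ we get, for $R\ne0$,

$$\frac1{\rho_k}-1=\frac{(1-R^2)(1-R^2h^2)}{R^2(1+h)^2}\Big(1+\frac{\sin^2(\theta_1/2)}{\sinh^2(sH/2)}\Big). \tag{19}$$

The last factor lies between $1$ and $1+\pi^2/(sNH)^2$.

This shows that Theorem 1(i) is sharp. Fix $\Omega$, and take $Y=H_0^1(\omega)$ and $p_k=\kappa s_k$. Let $N\to\infty$ with $L/H$ fixed, and then let $k\to\infty$. By (19),

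$$\frac1{\rho_k}-1\ \longrightarrow\ \frac{4\kappa^2}{(\kappa^2-1)^2}.$$

Without overlap, $q$ is therefore the exact supremum of $\rho$ over the configurations allowed in Theorem 1(i). With overlap, $1/q-1$ is optimal up to the factor $\gamma$.

Constant media are in fact extremal for each nonoverlapping decomposition and for each eigenvalue. For finite dimensional $Y$, let $\mu_1(T)\ge\mu_2(T)\ge\dots$ be the eigenvalues of $T$, counted with multiplicity.

**Theorem 2** *Assume (3), $\dim Y<\infty$, $L_j=0$ for all $j$, and $\kappa^{-1}\le Z_0,Z_N\le I$. Let $T,T'$ belong to two media satisfying (2), with the same $P$, cores and outer conditions. If $E_{J_j}\le E'_{J_j}$ for all $j$, then $\mu_i(T')\le\mu_i(T)$ for all $i$. In particular,*

$$\mu_i(T_\chi)\le\mu_i(T)\le\mu_i(T_1)\quad\text{for all }i,$$

*where $T_1$ and $T_\chi$ belong to the constant media $E^0$ and $\chi E^0$.*

*Proof* Here $K=\frac12I$ for both media. For $z\ge1$ let

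$$S(z):=\begin{pmatrix}zD&-M^*\\-M&zB\end{pmatrix},\qquad\text{so that}\quad S(1)[\ell,r]=D[\ell]+B[r]+2\langle A\ell,r\rangle-\langle\ell,r\rangle.$$

By (6) and (7), $G_j'\le G_j$, $b_1'\le b_1$ and $d_N'\le d_N$. Adding these inequalities gives $S'(1)\le S(1)$. Their diagonal blocks give $B'\le B$ and $D'\le D$. Hence $S'(z)\le S(z)$ for all $z\ge1$.

Suppose first that $B$ and $B'$ are invertible. The Schur complement $zD-z^{-1}M^*B^{-1}M$ of $S(z)$ is congruent to $z\hat T-z^{-1}I$. The number of positive eigenvalues of $S(z)$ is therefore

$$(N-1)\dim Y+\#\{i:\mu_i(T)>z^{-2}\}.$$

So $T'$ has no more eigenvalues than $T$ above any threshold in $(0,1]$. Both spectra lie in $[0,1)$ by Theorem 1, and the claim follows.

In general, add $\epsilon I$ to both $B$ and $B'$. This preserves $S'(z)\le S(z)$, and for small $\epsilon>0$ it keeps the spectra in $[0,1)$. Then let $\epsilon\to0$. □

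For equal cores and $Z_0=Z_N=I$, the eigenvalues of $T_1$ are given by (18), and those of $T_\chi$ by (18) with $\chi\nu$ in place of $\nu$. We thus have explicit enclosures of all eigenvalues, even though the Fourier modes are coupled.

## 5 Transmission Conditions without Dominance

The lower bound in (3) cannot simply be omitted, as the following one-mode Galerkin example shows. Take $\omega=(0,\pi)$, $Y=\operatorname{span}\{\sin y\}$, $c=0$, $Z_0=Z_N=I$, and four nonoverlapping strips of width $H=\ln2$. Let

$$\alpha=I+4w\,vv^T,\qquad v=(\cos y,\sin y)^T,\qquad p_1=\sqrt w.$$

The energy of $u(x)\phi_1(y)$ is $\int u'^2+u^2+w(u'+u)^2$. Let $e:=(2,1)^T/\sqrt5$. Testing with $\exp(-x)$ gives $e^T\Lambda_{J_j}e=O(w^{-1/2})$. The Cauchy–Schwarz inequality, applied to $2u(H)-u(0)=\int_0^H\exp(x)(u'+u)\,dx$, gives $\Lambda_{J_j}\ge C^{-1}\sqrt w\,(I-ee^T)$.

Hence $(I+\Lambda_{J_j})^{-1}\to ee^T$ as $w\to\infty$, so $a_j\to\frac25$, $d_j\to\frac3{10}$ and $b_j\to-\frac3{10}$. The limit of $T$ is the symmetric matrix $-\frac9{100}M^{-*}M^{-1}$. Its Rayleigh quotient at $(1,1,1)$ is

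$$-0.12\,(1+1.8^2+2.44^2)<-1.2,$$

so the double sweep diverges for large $w$.

A local symmetry of the medium can replace dominance. We call a medium *symmetric in the cores* if each $E_{J_j}$ is invariant under reflection in the midplane of $J_j\times\omega$. This holds, for instance, if $\alpha$ is scalar and $\alpha,c$ depend only on $y$ within each core. They may change arbitrarily from one core to the next.

**Theorem 3** *Let the medium satisfy (2) and be symmetric in the cores, let $L_j=0$ for all $j$, and let $Z_0=Z_N=I$. Then, without assuming (3),*

$$\rho\le\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2,\qquad\varepsilon:=\inf_{j,k}\frac{\psi_k(\psi_k+t_{jk})}{1+\psi_kt_{jk}},$$

*where $\psi_k:=\min\{\nu_k,1/(\chi\nu_k)\}\le1$ and $t_{jk}:=\tanh(s_kH_j/2)$.*

*Proof* Since $Z_0=Z_N=I$, the end cores can be treated like the others. Fix a core and drop its index. By symmetry, $\Lambda$ acts on traces $(u,u)$ as an operator $\Lambda_e$, and on traces $(u,-u)$ as an operator $\Lambda_o$. The minimizer for $(u,-u)$ vanishes on the midplane. Changing its sign on one half shows that $\Lambda_e\le\Lambda_o$.

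With $G_e:=(I+\Lambda_e)^{-1}$ and $G_o:=(I+\Lambda_o)^{-1}$, (6) gives

$$2a=G_e-G_o\ge0,\qquad2b=2d=G_o-(I-G_e),\qquad I-2a=G_o+(I-G_e).$$

By (4), $\nu t\le\Lambda_e\le\chi\nu t$ and $\nu/t\le\Lambda_o\le\chi\nu/t$. The function $f(z):=z(z+t)/(1+zt)$ is increasing, and $f(1/z)=1/f(z)$. Hence $f(\nu)\ge\varepsilon$ and $1/f(\chi\nu)\ge\varepsilon$, so that

$$I-G_e\ge\frac{\nu t}{1+\nu t}\ge\frac{\varepsilon t}{t+\nu}\ge\varepsilon G_o,\qquad G_o\ge\frac t{t+\chi\nu}\ge\frac{\varepsilon\chi\nu t}{1+\chi\nu t}\ge\varepsilon(I-G_e).$$

These two inequalities say that $\pm b\le\frac{1-\varepsilon}{1+\varepsilon}(\frac12-a)$. We apply Lemma 1 with $\bar b=\bar d=\frac12-a$ and $U_j=W_j=\frac12I$. Condition (9) holds because $a\ge0$. □

## 6 Scaling of the Convergence Factor

We return to the setting of the experiments in [9]. Thus $\omega=(0,\pi)$, $Z_0=Z_N=I$, and the subdomains have width $H+L$ with $H=1/N$ and $0\le L\le H$. The space $Y$ is spanned by $\sin ky$ for $k\le C_0N$, with fixed $C_0\ge1$, and $s_k=\sqrt{k^2+\eta}$.

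A positive symbol has *order* $m\ge1$ if

$$R_0:=\frac{p_k-s_k}{p_k+s_k}=\frac{\Pi(-s_k)}{\Pi(s_k)}$$

for a real polynomial $\Pi$ of degree at most $m$. Constant symbols have order $1$, and symbols $\tilde p_0+\tilde p_2k^2$ have order $2$. Below, $C$ depends only on $\eta$, $C_0$ and $\chi$.

**Theorem 4** *(a) For $\alpha=I$ and $c=\eta$, every symbol of order $m$ satisfies*

$$1-\rho\le Cm^2\min\big\{N^{-2/(2m+1)},(\log N)^{-2}\big\}.$$

*(b) The symbol given by $\Pi(s)=\prod_{i=1}^m\big(s+N^{(2i-1)/(2m+1)}\big)$ satisfies*

$$1-\rho\ge C^{-1}N^{-2/(2m+1)}.$$

*This holds for $\alpha=I$, $c=\eta$ with $0\le L\le H$, and for all media of Theorem 3 with $L=0$.*

*Proof* Let $\xi:=N^{-1/(2m+1)}$ and $w(z,z'):=\min\{z/z',z'/z\}$.

(a) By (19), $1-\rho_k\le C(1-|R|+sH)^2$ for $|R|\ge\frac12$, and for $|R|<\frac12$ this is trivial. Let $z_i$ be the moduli of the nonzero roots of $\Pi$. Then

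$$|R_0|\ge\prod_i\frac{1-w(s,z_i)}{1+w(s,z_i)}\ge1-2\sum_iw(s,z_i),$$

and $1-|R|\le1-|R_0|+sL$. For any $z\in[1,N]$, the mode $k=\lceil z\rceil$ has $z\le s_k\le Cz$. Therefore

$$1-\rho\le C\Big(\frac zN+\sum_iw(z,z_i)\Big)^2\quad\text{for all }z\in[1,N]. \tag{20}$$

Consider the $m+1$ points $z=\xi^{-2l}$, $0\le l\le m$, which all satisfy $z/N\le\xi$. Each $z_i$ has $w(z,z_i)>\xi$ for at most one of them. So at one of them every term in (20) is at most $\xi$, which gives the first bound.

Next consider the points $z=2^l\in[1,\sqrt N]$. There are at least $\frac12\log_2N$ of them, and the sum of $w(z,z_i)$ over them is at most $4$ for each $i$. So one of them has $\sum_iw(z,z_i)\le8m/\log_2N$, which gives the second bound. This averaging is a discrete form of an argument of Newman [18].

(b) Here $z_i=\xi^{1-2i}$. Every factor of $R_0$ has modulus less than one. Hence $p_k>0$ and

$$\chi\psi_k\ge\min\{\nu_k,1/\nu_k\}=\frac{1-|R_0|}{1+|R_0|}\ge\max_iw(s_k,z_i).$$

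If $s_k\le\xi^{-2m}$, the right side is at least $\xi$. Otherwise it equals $z_m/s_k$. Since $t_{jk}\ge s_k/(CN)$, we then get $\psi_kt_{jk}\ge z_m/(CN)=\xi^2/C$. For $L=0$, Theorem 3 therefore gives $1-\rho\ge\varepsilon\ge\xi^2/C$.

For constant coefficients, overlap decreases $|R|$ and so increases the first factor in (19), while the second stays in $[1,1+\pi^2]$. The bound thus persists for $L>0$. □

For $m=1$, Theorem 4 proves the optimized rate $1-\rho\asymp N^{-2/3}$ observed in [9] with and without overlap. For $m=2$, it proves the rate $N^{-2/5}$ observed there without overlap. With overlap $L=H/5$ the experiments in [9] suggested $N^{-1/3}$. Part (a) shows that this cannot persist for large $N$, and the true exponent is again $2/5$.

We finally consider PMLs. A layer of stretched width $D_{\rm pml}$ with a Dirichlet end, filled with the medium $\chi E^0$, has the symbol $p_k=\chi s_k\coth(D_{\rm pml}s_k)$. This satisfies (3) with $\kappa=\chi\coth(D_{\rm pml}s_1)$. By Theorem 1, a fixed PML width and bounded relative overlap give convergence independent of $N$. This was observed in [9] for constant coefficients, and it holds for every medium satisfying (2).

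On a uniform mesh such a layer needs a number of cells proportional to $N$ [9]. Logarithmically many suffice if one uses graded cells [13] and linear elements with midpoint quadrature [11]. An element of length $h_i$ for $s^2-\partial_{xx}$ then has diagonal entries $g_i:=1/h_i+s^2h_i/4$ and determinant $s^2$. It maps a boundary symbol $\zeta$ to $(g_i\zeta+s^2)/(g_i+\zeta)$, and so multiplies $(\zeta-s)/(\zeta+s)$ by $(g_i-s)/(g_i+s)$. The symbol $\tilde p$ of $n$ elements with a Dirichlet end therefore satisfies

$$\frac{\tilde p-s}{\tilde p+s}=\prod_{i=1}^n\Big(\frac{2-sh_i}{2+sh_i}\Big)^2.$$

Take $h_i=4^{1-i}/s_1$ and $n=\lceil\log_4(s_{\max}/s_1)\rceil$, where $s_{\max}:=\max_ks_k$. Every mode has $sh_i\in[1,4]$ for some $i$, so the product lies in $[0,\frac19]$. Hence $p=\chi\tilde p$ is dominating with $\kappa=5\chi/4$, and Theorem 1 applies. For $\chi=1$ and $L=0$ it gives $\rho\le(9/41)^2<0.05$ for every $N$.

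Conversely, a layer of $n$ linear elements of any lengths with a Dirichlet end has a symbol of order $2n$, because the symbol is a ratio of determinants of degrees at most $n$ and $n-1$ in $s^2$. By Theorem 4(a), a convergence factor bounded away from one forces $n$ to grow at least like $\log N$. In the setting of this section, a number of PML cells of order $\log N$ is thus sufficient for all media satisfying (2), and necessary already for constant coefficients.
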